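# Learning a Conservative Penalty for Model-Based Safe Reinforcement Learning: A Sharp Threshold at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees in model-based reinforcement learning (RL) rest on a penalty that bounds the error of the model. In high dimensions such a penalty is rarely known, so practical methods use a heuristic one and tune its scale $\kappa$. We ask whether the penalty can instead be learned together with the model. The agent receives $N$ candidate model–penalty pairs. Every model may be wrong, and the goal is to compete with the best candidate whose penalty covers its own error. Any scale $\kappa\ge1$ makes that candidate's safety certificate sound, but we prove that efficient learning is guaranteed only from $\kappa=3$ onward. For $\kappa\ge3$, our algorithm satisfies the constraint in every episode and has regret $\tilde O(H\sqrt{\Gamma K\log N}/\zeta)$ over $K$ episodes. Here $H$ is the horizon, $\Gamma$ the coverability of the environment, and $\zeta$ the margin of a safe baseline. For every $1\le\kappa<3$, any algorithm can be forced to spend $e^{\Omega(\sqrt H)}$ episodes before earning any reward, even though $\Gamma$ and $\log N$ are polynomial in $H$.

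## 1 Introduction

A policy that satisfies a cost constraint in a learned model may violate it in the real environment. Ma et al. (2022) address this with the conservative and adaptive penalty (CAP). They add a term $\kappa u(s,a)$ to the predicted cost. If the penalty dominates the model error in an integral probability metric (IPM), then feasibility transfers to the real environment. They construct such a penalty for tabular problems. For larger problems they use a statistic of an ensemble and adjust $\kappa$ from observed costs, and the guarantee no longer applies.

This leaves a basic question: *can an agent learn where its model is trustworthy, while remaining safe, when no available model is correct?*

The difficulty is that an honest model may admit ignorance almost everywhere, while a false one claims to be precise. The honest model then gives no basis for rejecting the false one. Trying the candidates one at a time is too slow, because a parametric class contains exponentially many.

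We show that the answer depends on the penalty scale. Our contributions are:

- an algorithm for $\kappa\ge3$ with zero training violations and $\sqrt K$ regret, which pays for model error only along the trajectories of the comparator policy;
- a lower bound showing that 3 cannot be replaced by any smaller constant for general IPMs, even when the environment is coverable over all policies;
- as a consequence, a proof that a class containing a true Lyapunov certificate of safety does not suffice for efficient learning under coverability.

## 2 Related Work

**Safe RL.** Given a strictly safe baseline, $\sqrt K$ regret with feasibility in every episode is known for tabular problems (Liu et al. 2021; Bura et al. 2022) and linear ones (Kitamura et al. 2025). Recent methods for nonlinear dynamics assume a well-calibrated model (Wendl et al. 2026). All of these place the true environment in a known class. We drop that assumption, and borrow their device of mixing with the baseline.

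**RL with Inaccurate Models.** Uncertainty penalties come from offline RL (Yu et al. 2020), where a valid penalty is assumed to be given. Jiang (2018) and Vemula et al. (2020) study one model with localized errors. Xie et al. (2023) introduce coverability and obtain $\sqrt K$ regret under realizability and Bellman completeness. Li and Yang (2023) allow errors that are small on average under every policy.

Two works are closest to ours. Amortila et al. (2024) show that a *uniformly* bounded error need not be amplified by coverability. They compare hypotheses only where the hypotheses disagree, an idea that our duels also use. Our error bounds vary with the state and are unknown, which requires a second test. Appel and Kosoy (2025) develop a general theory of set-valued models, using bets, and give explicit bounds for linear bandits and tabular problems. Our candidates are set-valued models in their sense.

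**Techniques.** A factor of three also arises in minimum-distance density estimation (Devroye and Lugosi 2001; Bousquet et al. 2019). Our smoothed importance weights follow Neu (2015). Hiding a latent state behind random observations is standard in lower bounds (Krishnamurthy et al. 2016; Jia et al. 2023). To our knowledge, the threshold and the construction that keeps coverability small in our lower bound are new.

## 3 Preliminaries

We consider an episodic constrained MDP with finite but arbitrarily large layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a terminal state, and finitely many actions. Write $z=(s,a)$ and $TV(z)=\mathbb E_{s'\sim T(z)}V(s')$. The transition kernel $T$ is unknown.

The reward $r$ and cost $c$ are known and nonnegative. For each, the maxima over the layers sum to at most one. Thus the expected totals $J(\pi)$ and $J_c(\pi)$ lie in $[0,1]$. A policy is *feasible* if $J_c(\pi)\le C$. Policies may be mixtures, whose component is drawn at the start of the episode. The agent knows a baseline $\pi_0$ and a margin $\zeta\in(0,1]$ with $J_c(\pi_0)\le C-\zeta$.

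Let $\rho^\pi(z)$ be the probability that $\pi$ visits $z$ under $T$. The environment has *coverability* at most $\Gamma$ (Xie et al. 2023) if
$$\sum_{z\text{ in layer }h}\ \sup_\pi\rho^\pi(z)\le\Gamma\qquad\text{for every }h. \tag{1}$$
For example, in a block MDP one may take $\Gamma$ to be the number of latent states times the number of actions, however rich the observations are.

To treat reward and cost alike, fix numbers $\bar c_h$ that sum to one and bound $c$ on layer $h$. Set $g=\bar c_h-c$ on that layer. Then $g\ge0$ and $J_g=1-J_c$. We also write $J_r=J$.

For a class $\mathcal F$ of functions of the state, the IPM is $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|$.

## 4 Learning the Conservative Penalty

### 4.1 Penalized Candidates

A *candidate* $i\in[N]$ consists of a model $T_i$, a penalty $u_i\ge0$, and a Markov policy $\pi_i$. It is *valid* if
$$d_{\mathcal F}(T_i(z),T(z))\le u_i(z)\qquad\text{for all }z.$$
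The agent does not know which candidates are valid.

For each signal $o\in\{r,g\}$, define the penalized value by $V_i^o=0$ at the terminal state and
$$V_i^o(s)=\sum_a\pi_i(a\mid s)\big(o(s,a)+P_i^o(s,a)\big),\qquad P_i^o(z)=\big[T_iV_i^o(z)-\kappa u_i(z)\big]_+ . \tag{2}$$
These values lie in $[0,1]$. The *certified reward* is $v_i=V_i^r(s_1)$, and the *certified cost* is $b_i=1-V_i^g(s_1)$. As in CAP, the IPM must control the relevant value functions.

**Assumption 4.1.** Every $V_i^o$ belongs to $\mathcal F$.

This is automatic when $\mathcal F$ consists of all $[0,1]$-valued functions, so that $d_{\mathcal F}$ is total variation. Write $U_i(\pi)=\sum_z\rho^\pi(z)u_i(z)$.

**Lemma 4.2 (Soundness).** *Let Assumption 4.1 hold and $\kappa\ge1$. If $i$ is valid, then both $J(\pi_i)-v_i$ and $b_i-J_c(\pi_i)$ lie in $[0,(\kappa+1)U_i(\pi_i)]$.*

Our benchmark is the best reward that could be safely certified if validity were known:
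$$v^*=\max\{v_i:\ i\text{ valid},\ b_i\le C\},$$
with $v^*=0$ if there is no such candidate.

**Theorem 4.3 (Zero Training Violations with an Unknown Penalty).** *Let $\pi^1,\dots,\pi^K$ be the policies executed by Algorithm 1. With probability at least $1-\delta$, the following hold.*

1. *Every $\pi^k$ is feasible. This requires only the assumption on $\pi_0$.*
2. *If (1) and Assumption 4.1 hold and $\kappa\ge3$, then*
$$\sum_{k=1}^K\big[v^*-J(\pi^k)\big]_+\le\tilde O\!\left(\frac H\zeta\sqrt{\Gamma K\log(2N)}\right).$$

*Here $\tilde O$ hides only powers of $\log(2\Gamma K/\delta)$. If all candidates share one model, part 2 holds for every $\kappa\ge1$.*

Up to logarithms and the factor $1/\zeta$, this is the rate of Xie et al. (2023) for correctly specified, unconstrained problems.

**Corollary 4.4 (Error Is Charged Only to the Comparator).** *Take total variation, $\kappa=3$, and any $N$ model–penalty pairs. Choose each $\pi_i$ to maximize $v_i$ subject to $b_i\le C$, when this is possible. Then*
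$$v^*\ge J(\pi)-4U_i(\pi)$$
*for every valid $i$ and every Markov policy $\pi$ with $J_c(\pi)+4U_i(\pi)\le C$.*

In particular, suppose one valid penalty vanishes wherever an optimal feasible Markov policy goes. Then the regret bound holds against the true constrained optimum, although every model may be arbitrarily wrong elsewhere.

### 4.2 Testing Many Penalties with One Episode

We use one candidate's episode to test all the others. Fix a nonempty set $I$ of candidates, a signal $o$, and $\tau>0$. We omit $o$ from the notation, and write $\mathbb E_i,\mathbb E_l$ for uniform averages over $I$.

At a pair $z$, candidate $i$ asserts that $TV_l(z)$ lies between
$$\underline f_{il}=[T_iV_l-u_i]_+\qquad\text{and}\qquad\overline f_{il}=\min\{1,T_iV_l+u_i\}.$$
Define three further functions of $z$:
$$F_l=\mathbb E_i\mathbf 1\{u_i\le u_l\},\qquad w_{il}=\frac{\mathbf 1\{u_i\le u_l\}}{F_l+\tau},\qquad D_{il}=[\underline f_{ll}-\overline f_{il}]_+ .$$
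The weight $w_{il}$ selects the *peers* of $l$, meaning the candidates that claim at least as much precision at $z$. A positive $D_{il}$ means that the two assertions contradict each other.

The role of the number three is the following inequality:
$$u_i(z)\le u_l(z)\quad\Longrightarrow\quad P_l(z)\le\underline f_{il}(z)+D_{il}(z). \tag{3}$$
Every peer therefore either endorses the promise $P_l$ or contradicts $l$. We place one bet for each case.

Draw $j$ uniformly from $I$ and execute $\pi_j$. With all coefficients evaluated at the visited pair $z_h$, define the *audit* and the *duel* against $i$:
$$X_i=\sum_h w_{ij}\big(\underline f_{ij}-V_j(s_{h+1})\big),$$
$$Y_i=\sum_h\mathbb E_l\Big[w_{li}D_{li}\big(\underline f_{ii}-V_i(s_{h+1})\big)+w_{il}D_{il}\big(V_l(s_{h+1})-\overline f_{il}\big)\Big].$$
The combined payoff is
$$x_i=\eta X_i+\theta Y_i,\qquad \eta=\frac{\tau}{3H},\qquad\theta=\frac1{16HL},\qquad L=1+\ln(1+1/\tau). \tag{4}$$
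For a distribution $p$ over candidates, define its *shortfall* as $S_o(p)=\sum_jp_j\big(V_j^o(s_1)-J_o(\pi_j)\big)$. Let $\nu_I$ be uniform on $I$.

**Lemma 4.5 (Shortfall Yields Evidence).** *Under the hypotheses of Theorem 4.3(2), we have $|x_i|\le\frac12$ for all $i\in I$, and $\mathbb Ex_i\le0$ for valid $i$. Moreover,*
$$\mathbb E\,\mathbb E_i\big[x_i-2x_i^2\big]\ \ge\ \eta\,S_o(\nu_I)-15\eta^2H^2\Gamma L .$$

### 4.3 Adapting from Cost Feedback

The algorithm searches for the achievable reward level by bisection and removes candidates that lose too many bets. It works in blocks, each of which uses a fixed mixture $p$. Observed costs can then certify $p$ directly.

A **safe draw** from $p$ works as follows. Suppose the current block has made $t$ draws, with mean episode cost $\hat c_t$. Set
$$e=\begin{cases}1,&t=0,\\ [\hat c_t+\sqrt{\iota/t}-C]_+,&t\ge1,\end{cases}\qquad\qquad\alpha=\frac{\zeta}{\zeta+e}.$$
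Execute $\alpha p+(1-\alpha)\pi_0$ in successive episodes until the component $p$ is selected. The draw returns that episode and the index $j\sim p$ used in it. The constants are
$$\iota=\ln(11K^2/\delta),\qquad G=41H\sqrt{\Gamma\iota}\,\big(1+\ln(1+\Gamma K)\big).$$

> **Algorithm 1: Safe RL with a Learned Penalty** (halt after $K$ episodes)
>
> 1. Set $\underline v=0$, $\overline v=1$, and $p^{\rm best}=\pi_0$.
> 2. **Phase.** Let $\Delta=\overline v-\underline v$. If $\Delta\le1/K$, go to step 7. Otherwise set $v=\underline v+\Delta/2$ and $I=\{i:v_i\ge v,\ b_i\le C\}$.
> 3. **Epoch.** If $I$ is empty, set $\overline v=v$ and go to step 2. Otherwise set $N_0=|I|$, $p=\nu_I$, and $n=1$.
> 4. **Block.** Set $\tau=\sqrt{\iota/(\Gamma n)}$ and all $M_i^o=1$. For $t=1,\dots,n$:
>    - Record $I_t=I$ and make a safe draw from $p$, obtaining $j$.
>    - If $j\in I$, *accept* the draw with probability $1/(N_0p_j)$.
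>    - If accepted, multiply $M_i^o$ by $1+x_i^o$ for all $i\in I$ and both signals. Then remove from $I$ every $i$ with $\max_oM_i^o\ge e^\iota$.
>    - If $|I|\le N_0/2$, go to step 3.
> 5. Replace $p$ by $\sum_t|I_t|^2\nu_{I_t}\big/\sum_t|I_t|^2$.
> 6. If $2G/(\zeta\sqrt n)\le\Delta/4$, set $p^{\rm best}=p$ and $\underline v=v-\Delta/4$, and go to step 2. Otherwise double $n$ and go to step 4.
> 7. Make safe draws from $p^{\rm best}$ in one final block.

Within an epoch, $p$ is an average of uniform distributions on supersets of $I$ of size at most $N_0$. Hence $p_j\ge1/N_0$ on $I$. The acceptance probability is therefore well defined, and an accepted index is uniform on $I$.

The proofs are in Appendix A. In outline, Lemma 4.5 shows that a block either ends the epoch or produces a mixture with shortfall at most $G/\sqrt n$. Each phase has only $O(\log 2N)$ epochs.

## 5 The Scale Three Is Necessary

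Lemma 4.2 suggests that inflation beyond $\kappa=1$ is wasteful. The next theorem shows that it can be necessary for learning, even for an agent with unlimited computation and no safety requirement.

**Theorem 5.1 (Hardness Below Three).** *Fix $1\le\kappa<3$ and let $\varepsilon=1-\kappa/3$. For every sufficiently large $m$, there are a class $\mathcal F$, a list of $N=2^m$ candidates satisfying Assumption 4.1, and a family of environments with the following properties.*

1. *The horizon is $H=m^2+m+3$, there are $O_\kappa(H)$ actions, and $c\equiv0$.*
2. *Every environment satisfies (1) with $\Gamma=O_\kappa(H^6)$ and has $v^*\ge\varepsilon/2$.*
3. *For every algorithm, there is an environment in which, with probability at least $1/2$, it receives no reward in its first $\lfloor e^{\varepsilon m/24}\rfloor$ episodes.*

In the construction, each candidate repeatedly pays a charge that is either small or three times larger. A false candidate usually pays the larger one. However, the agent meets candidates far more often when they are about to pay the smaller one. Their promises therefore appear accurate unless the agent follows one particular candidate for a long time. The actions determine whom the agent meets but do not affect the charges of false candidates, which keeps coverability small.

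A *Lyapunov certificate* for $\pi$, in the spirit of Chow et al. (2018), is a function $\Lambda$ that vanishes at the terminal state and satisfies $\Lambda(s_1)\le C$ and $\Lambda(s)\ge\mathbb E_{a\sim\pi}[c(s,a)+T\Lambda(s,a)]$ at all other states. Its existence proves that $\pi$ is feasible.

**Corollary 5.2 (Certificates Alone Do Not Suffice).** *Let $C=2/3$, and suppose no baseline is given. There are lists of $2^{O(\sqrt H)}$ pairs $(\pi,\Lambda)$ and environments with $\Gamma=O(H^6)$, each having a true Lyapunov certificate on the list, with the following property. For any algorithm, in some environment, the first $e^{\Omega(\sqrt H)}$ episodes all have cost one with probability at least $1/2$.*

## 6 Conclusion

A conservative penalty can be learned together with the model, with no training violations and without a correct model in the class. For general IPMs, soundness needs scale one and efficient learning needs scale three. Learning only the penalty of a fixed model needs no inflation.

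The results are statistical: Algorithm 1 enumerates pairs of candidates. Feasibility concerns the expected cost of each executed mixture. The lower bound uses one particular IPM, and we have not determined the threshold for total variation.

## Appendix A: Proofs

We use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $e^\iota$ with probability at most $e^{-\iota}$. Write $\rho_j=\rho^{\pi_j}$.

### A.1 Lemma 4.2 and Corollary 4.4

Summing (2) along a real trajectory of $\pi_j$ gives, for every candidate $j$,
$$V_j^o(s_1)-J_o(\pi_j)=\sum_z\rho_j(z)\big(P_j^o(z)-TV_j^o(z)\big). \tag{5}$$
If $j$ is valid, then $|T_jV_j^o-TV_j^o|\le u_j$. Since $TV_j^o\ge0$ and $\kappa\ge1$,
$$-(\kappa+1)u_j\le P_j^o-TV_j^o\le0. \tag{6}$$
Substituting (6) in (5) for both signals proves the lemma.

For the corollary, apply the lemma to $(T_i,u_i,\pi)$. Its certified cost is at most $C$, and its certified reward is at least $J(\pi)-4U_i(\pi)$. The maximizer $\pi_i$ exists by compactness and does at least as well. ∎

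### A.2 Lemma 4.5

**Inequality (3).** It is trivial if $P_l=0$. Otherwise, $\kappa\ge3$ and $u_i\le u_l$ give
$$P_l\le(T_lV_l-u_l)-(T_iV_l+u_i)+(T_iV_l-u_i)\le\underline f_{ll}-\overline f_{il}+\underline f_{il},$$
which implies (3). If $T_i=T_l$ and $\kappa\ge1$, then $P_l\le\underline f_{il}$ directly. This is the only use of the hypothesis on $\kappa$.

**Weights.** Fix $z$ and sort $I$ by $u_l(z)$. The candidate in position $k$ has $F_l\ge k/|I|$. Thus
$$\mathbb E_l\frac1{F_l+\tau}\le\int_0^1\frac{dx}{x+\tau}=L-1.$$
It follows that $\mathbb E_lw_{il}\le L-1$. Also $\mathbb E_lw_{li}\le1$. Bounding $\rho_j(z)$ by $\sup_\pi\rho^\pi(z)$ and using (1) gives
$$\mathbb E\sum_h\frac1{F_j(z_h)+\tau}\le H\Gamma L. \tag{7}$$
We have $|X_i|\le H/\tau$ and $|Y_i|\le HL$, so $|x_i|\le\frac13+\frac1{16}<\frac12$.

If $i$ is valid, then $\underline f_{il}\le TV_l\le\overline f_{il}$ for all $l$. Every term of $X_i$ and $Y_i$ then has nonpositive conditional mean, so $\mathbb Ex_i\le0$.

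**Duels.** Let $W(z)=\mathbb E_i\mathbb E_l\,w_{il}D_{il}^2$ and $\mathcal W=\mathbb E\sum_hW(z_h)$. Average $Y_i$ over $i$, and exchange the names $i,l$ in its first term. The next-state values cancel, leaving
$$\mathbb E_iY_i=\sum_h\mathbb E_i\mathbb E_l\,w_{il}D_{il}(\underline f_{ll}-\overline f_{il})=\sum_hW(z_h).$$
By Cauchy–Schwarz, the square of the $h$-th term of $Y_i$ is at most $L\,\mathbb E_l[w_{li}D_{li}^2+w_{il}D_{il}^2]$. Therefore
$$\mathbb E\,\mathbb E_iY_i=\mathcal W,\qquad\mathbb E\,\mathbb E_iY_i^2\le2HL\,\mathcal W. \tag{8}$$

**Audits.** Since $\mathbb E_iw_{ij}^2\le1/(F_j+\tau)$, Cauchy–Schwarz and (7) give
$$\mathbb E\,\mathbb E_iX_i^2\le H^2\Gamma L. \tag{9}$$
Put $E_j(z)=\mathbb E_iw_{ij}D_{ij}$. We have $\mathbb E_iw_{ij}=1-\tau/(F_j+\tau)$ and $P_j-TV_j\le1$. Together with (3), these give
$$P_j-TV_j\le\mathbb E_iw_{ij}(\underline f_{ij}-TV_j)+E_j+\frac\tau{F_j+\tau}.$$
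By Cauchy–Schwarz, $\mathbb E_jE_j^2\le W$. Let $\bar\rho=\mathbb E_j\rho_j$. Summing over pairs with $\bar\rho>0$,
$$\mathbb E_j\sum_z\rho_jE_j\le\Big(\sum_z\frac{\mathbb E_j\rho_j^2}{\bar\rho}\Big)^{1/2}\Big(\sum_z\bar\rho\,\mathbb E_jE_j^2\Big)^{1/2}\le\sqrt{H\Gamma\mathcal W},$$
where we used $\mathbb E_j\rho_j^2\le\bar\rho\max_j\rho_j$. Now (5) and (7) yield
$$\mathbb E\,\mathbb E_iX_i\ge S_o(\nu_I)-\sqrt{H\Gamma\mathcal W}-\tau H\Gamma L. \tag{10}$$

**Combining the bounds.** Use $2x_i^2\le4\eta^2X_i^2+4\theta^2Y_i^2$, together with $\tau=3\eta H$ and $8HL\theta=\frac12$. Equations (8)–(10) give
$$\mathbb E\,\mathbb E_i[x_i-2x_i^2]\ge\eta S_o(\nu_I)-7\eta^2H^2\Gamma L+\frac\theta2\mathcal W-\eta\sqrt{H\Gamma\mathcal W}.$$
The last two terms sum to at least $-\eta^2H\Gamma/(2\theta)=-8\eta^2H^2\Gamma L$. ∎

### A.3 Theorem 4.3

At most $K+1$ blocks are started. Each probability bound for a block is conditional on the history at its start.

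**Safety.** The costs drawn in a block form an initial segment of an i.i.d. sequence with mean $J_c(p)$. By Hoeffding's inequality, except with probability $Ke^{-\iota}$,
$$|\hat c_t-J_c(p)|\le\sqrt{\iota/t}\quad\text{throughout the block}. \tag{11}$$
Then $J_c(p)\le C+e$. The executed mixture has cost at most $C+\alpha e-(1-\alpha)\zeta=C$, which proves part 1.

**The best valid candidate survives.** Fix a candidate attaining $v^*$, if there is one. By Lemma 4.5, both of its processes $M_i^o$ are nonnegative supermartingales. A block removes it with probability at most $2e^{-\iota}$.

**Completed blocks have small shortfall.** Fix a signal, and put $\phi_t=|I_t|/N_0\in(\frac12,1]$. Define
$$Z_t=\frac1{N_0}\sum_{i\in I_t}\ln(1+x_i)$$
if draw $t$ is accepted, and $Z_t=0$ otherwise. For $|x|\le\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Padding the sum with $N_0-|I_t|$ zeros and applying Jensen's inequality shows that, on acceptance,
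$$e^{-Z_t}\le1-\phi_t\,\mathbb E_i[x_i-2x_i^2].$$
Acceptance has probability $\phi_t$. Lemma 4.5 therefore gives
$$\mathbb E[e^{-Z_t}\mid\text{past}]\le\exp\!\Big(-\phi_t^2\big(\eta S_o(\nu_{I_t})-15\eta^2H^2\Gamma L\big)\Big).$$
No $M_i^o$ ever exceeds $\frac32e^\iota$, so $\sum_tZ_t\le2\iota$. By Ville's inequality, except with probability $e^{-\iota}$,
$$\sum_t\phi_t^2\big(\eta S_o(\nu_{I_t})-15\eta^2H^2\Gamma L\big)\le3\iota.$$
If the block reaches step 5, then $n\le K$ and $\sum_t\phi_t^2\ge n/4$. The new mixture thus satisfies
$$S_o(p)\le\frac{12\iota}{\eta n}+15\eta H^2\Gamma L=(36+5L)H\sqrt{\frac{\Gamma\iota}n}\le\frac G{\sqrt n}. \tag{12}$$
The total failure probability so far is at most $(K+1)(K+4)e^{-\iota}$. The next two steps work outside this failure event.

**Bisection.** Define $\Psi(p)=J(p)-[J_c(p)-C]_+/\zeta$. All candidates in a phase have $v_i\ge v$ and $b_i\le C$. Applying (12) to both signals shows that the mixture from step 5 satisfies
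$$\Psi(p)\ge v-\frac{2G}{\zeta\sqrt n}.$$
Hence step 6 preserves the invariant $\Psi(p^{\rm best})\ge\underline v$. Since the best valid candidate is never removed, step 3 preserves $v^*\le\overline v$.

Consider a block of planned length $n\ge2$. Its predecessor failed the test in step 6, so $\Delta<8G/(\zeta\sqrt{n/2})$. The mixture it uses therefore satisfies
$$v^*-\Psi(p)\le\frac\Delta2+\frac{2G}{\zeta\sqrt{n/2}}\le\frac{9G}{\zeta\sqrt n}. \tag{13}$$
The final bound in (13) is trivial for $n=1$. It also holds for the last block with $n=K$, because there $v^*-\Psi(p^{\rm best})\le1/K$.

**Regret.** Suppose episode $k$ begins after $t$ draws of its block, and put $q_k=(t+1)^{-1/2}$. By (11), $e\le[J_c(p)-C]_++3\sqrt\iota\,q_k$. Since $1-\alpha_k=\alpha_ke/\zeta$ and $t+1\le n$,
$$v^*-J(\pi^k)\le\alpha_k\Big(v^*-J(p)+\frac e\zeta\Big)\le\frac{10G}\zeta\,\alpha_kq_k .$$

Let $\chi_k$ indicate that the component $p$ is selected in episode $k$. Then $\mathbb E[e^{-\chi_kq_k}\mid\text{past}]\le e^{-\alpha_kq_k/2}$. Except with one further probability $e^{-\iota}$,
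$$\sum_k\alpha_kq_k\le2\sum_k\chi_kq_k+2\iota.$$
A block with $n'$ draws contributes at most $2\sqrt{n'}$ to $\sum_k\chi_kq_k$.

Each phase shrinks $\Delta$ by at least a quarter, so there are $O(\log2K)$ phases. Each phase has $O(\log2N)$ epochs, and each epoch has $O(\log2K)$ blocks. By Cauchy–Schwarz,
$$\sum_k[v^*-J(\pi^k)]_+=O\!\left(\frac G\zeta\Big(\sqrt{K\log2N}\,\log2K+\iota\Big)\right).$$
The total failure probability is at most $11K^2e^{-\iota}=\delta$. ∎

### A.4 Theorem 5.1

Set
$$\beta=\frac\varepsilon{12},\qquad B=\Big\lceil\frac2{\beta^2}\Big\rceil,\qquad A=\Big\lceil\frac{2Bm^2}\beta\Big\rceil,\qquad\lambda=\frac1{3m},\qquad K=\lfloor e^{\beta m/2}\rfloor.$$
The action set is $[A]$. Take $c\equiv0$, $\bar c_1=1$, and $C=\zeta=1$.

**The environments.** An episode consists of an initial step, $m$ stages, a payout step, and a final layer. Each stage has $m$ *moves* followed by one *settlement*. Actions matter only at moves. The final layer contains a goal state, with reward one, and one other state. All other rewards are zero.

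In layers $2,\dots,H-1$, the state displays a *score* $y_l$ and a *status* for each $l\in[N]$. The status is either absent, or present with an *advice* in $[A]$. The initial step sets all scores to one. The initial step and every settlement make all candidates present. After every transition, each present candidate has fresh uniform advice.

An *ordinary* candidate has a hidden size $t\in\{1,B\}$. It is redrawn in each stage and equals $B$ with probability $\beta$. Given the actions, candidates evolve independently. A move with action $a$ has the following effect:

| Status before the move | Probability of being present afterward |
|---|---|
| Present with advice $a$ (a *matched* move) | $1$ |
| Present with other advice | $(t-1)/(A-1)$ |
| Absent | $t/A$ |

At settlement, the score falls by $\lambda$ if $t=B$, and by $3\lambda$ if $t=1$.

Each environment has one *special* candidate $i$, and the rest are ordinary. In place of a size, the special candidate has four hidden counters in $\{0,\dots,m\}$. They count its unmatched moves in the current stage, according to whether it was present before and after each move. These counters determine the posterior probability $\omega$ that an ordinary candidate with the same record has size one.

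At each move and settlement, $i$ behaves as an ordinary candidate whose size is drawn afresh from this posterior. There is one exception: if $i$ is present at settlement, $\omega$ is replaced by $\min\{\omega,\beta\}$. We call this the *cap*. The payout step reaches the goal with probability $[y_i-2\beta]_+$.

To make the process fully observed, encode the hidden variables as an element $x$ of a cyclic group of order $2^N(m+1)^4$, using a fixed dummy size for $i$. In layer $h$ the state also displays
$$(\sigma,\ x+\psi_h(\sigma)).$$
Here $\sigma$ is a fresh uniform seed in $[8HK^2]$, and $\psi$ is a fixed table of group elements. Given $\psi$, the state determines $x$, so each pair $(i,\psi)$ defines an MDP.

All environments share one state space. It contains every combination of statuses, displayed pairs, and scores in $\{1,1-\lambda,\dots,1-3k\lambda\}$ after $k$ settlements. Counters saturate at $m$, so the rules also apply at unreachable states.

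**The cap is active only after $m$ matched moves.** Suppose $i$ is present at settlement and some move of the stage was unmatched. The last unmatched move must have ended with $i$ present.

Consider the odds of size one against size $B$. They start below $1/\beta$ and are unchanged by matched moves. An unmatched move ending in presence multiplies them by at most $1/B$. One ending in absence multiplies them by at most $(1-B/A)^{-1}$. Since $mB/A\le\frac12$,
$$\omega\le\frac{(1-B/A)^{-m}}{\beta B}\le\frac2{\beta B}\le\beta.$$
So the cap has no effect in this case.

**The candidates.** Let $\mathcal F$ consist of the $[0,1]$-valued functions that, on each layer $2,\dots,H-1$, depend only on the presence and score of a single candidate and are 1-Lipschitz in that score.

The policy $\pi_j$ follows the advice of $j$ when $j$ is present, and otherwise plays action 1. The model and penalty are as follows. Unspecified coordinates of the next state are fixed arbitrarily.

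| Step | Prediction of $T_j$ | Penalty $u_j$ |
|---|---|---|
| Initial | All are present, with score one | $0$ |
| Move | Exactly the matched candidates are present; scores are unchanged | $B/A$ |
| Settlement | All are present; $y_j$ is unchanged; other scores fall by $2\lambda$ | $\lambda(1+2\beta)$ if $j$ is present, otherwise $1$ |
| Payout | Goal with probability $[y_j-2\beta]_+$ | $0$ |
| Final | Terminal state | $0$ |

None of this depends on $(i,\psi)$.

Candidate $i$ is valid in environment $(i,\psi)$. At a move, each prediction of presence is wrong with probability at most $B/A$. At a settlement, each ordinary score is mispredicted by exactly $\lambda$. If $i$ is present, the cap ensures that its own score is mispredicted by at most $\lambda+2\lambda\beta$ in expectation. If $i$ is absent, the penalty is one. The remaining steps have zero IPM error.

By backward induction, $V_j^r$ has the form $[y_j-\text{const}]_+$ on each layer $2,\dots,H-1$, except that it is zero when $j$ is absent within a stage. The function $V_j^g$ is constant on each layer. So Assumption 4.1 holds, $b_j=0$, and
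$$v_j\ge1-2\beta-\kappa\Big(\frac{1+2\beta}3+\frac{m^2B}A\Big)\ge\varepsilon-\frac{11}2\beta\ge\frac\varepsilon2 .$$

**Coverability.** We generate the ordinary candidates from randomness that does not depend on the policy. In each stage, draw the size $t$ of a candidate and independent uniform injections $\chi_1,\dots,\chi_{m+1}:[t]\to[A]$. Its first advice is $\chi_1(1)$. After action $a$ at move $k$, it is present exactly when $a$ lies in the image of $\chi_k$. Its advice is then $\chi_{k+1}(\chi_k^{-1}(a))$.

Before move $k$, the past reveals only one point of the image of $\chi_k$ if the candidate is present, and nothing about it otherwise. This procedure therefore reproduces the transition table.

Let $\Xi$ collect all these sizes and injections. In any given layer, the ordinary candidates' scores, statuses and sizes form a function $\Phi(\Xi,a)$ of $\Xi$ and the *most recent action* $a$. Under every policy, a configuration $\varphi$ thus has probability at most
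$$\sum_{a\in[A]}\Pr\big(\Phi(\Xi,a)=\varphi\big).$$
These bounds sum to $A$ over $\varphi$.

The special candidate has at most $(A+1)(m+1)^5$ reachable combinations of status, score and counters in a layer. The uniform seed splits each configuration into equally likely states, which leaves the sum in (1) unchanged. Including the current action,
$$\Gamma\le A^2(A+1)(m+1)^5=O_\kappa(H^6).$$

**Indistinguishability.** Fix an algorithm, and draw $i$ and $\psi$ uniformly. Over $K$ episodes, some seed repeats within a layer with probability at most $1/8$. Until that happens, the displayed pairs are uniform and independent of all other randomness. At a cost of $1/8$ in probability, we may replace them by independent noise.

Compare this process with a *null process*, in which all $N$ candidates are ordinary and the goal is never reached. Given the observed history in the null process, the current sizes are independent, because the likelihood factors over candidates. Each size has the posterior determined by that candidate's own record.

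The two processes therefore have the same conditional law for the next observation, except when the cap is active or $y_i>2\beta$ at payout. They can be coupled until one of the following occurs:

- **(a)** all $m$ moves of some stage are matched for $i$;
- **(b)** $y_i>2\beta$ at some payout.

We bound these events in the null process, which is independent of $i$.

Event (a) requires the actions of a stage to equal the string $(\chi_1(1),\dots,\chi_m(1))$ of candidate $i$. The $N$ strings are independent and uniform on $[A]^m$. If $n_w$ candidates have string $w$, the probability of (a) in this stage is at most
$$\frac{\mathbb E\max_wn_w}N\le\frac{\sqrt{\mathbb E\sum_wn_w^2}}N\le\sqrt{N^{-1}+A^{-m}}\le2^{(1-m)/2}.$$

At payout, $y_i$ equals $2\lambda$ times a $\mathrm{Binomial}(m,\beta)$ variable. Event (b) requires that variable to exceed $3\beta m$. By the Chernoff bound, this has probability at most $e^{-\beta m}$.

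The probability of receiving any reward is thus at most
$$\frac18+K\big(m\,2^{(1-m)/2}+e^{-\beta m}\big),$$
which is below $1/2$ for large $m$. This bound is an average over $(i,\psi)$, so it holds for some fixed environment. ∎

### A.5 Corollary 5.2

Use the construction with $\kappa=1$, so that $v_i\ge1/3$. Assign cost one to the non-goal final state and cost zero elsewhere. Set $\Lambda_j=1-V_j^r$ on layers $1,\dots,H$, and $\Lambda_j=0$ at the terminal state.

For the special candidate, (6) gives $\Lambda_i(s)\ge\mathbb E_{a\sim\pi_i}T\Lambda_i(s,a)$ before the final layer. On the final layer $\Lambda_i=c$, and $\Lambda_i(s_1)\le2/3$. Hence $\Lambda_i$ is a Lyapunov certificate for $\pi_i$. Every episode that misses the goal has cost one, so the claim follows from Theorem 5.1. ∎
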